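# Finite Termination of the Steepest Descent Method for Piecewise Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

With Yuan's stepsize, the steepest descent method is monotone and minimizes a strictly convex quadratic of two variables in three iterations. We extend finite termination beyond quadratics. We give a monotone stepsize rule which reaches a stationary point in finitely many iterations, in any dimension and from any starting point, for every continuously differentiable piecewise quadratic function that has finitely many polyhedral pieces and is bounded below. The same holds for the gradient projection and proximal gradient methods when polyhedral constraints or a polyhedral convex term are present. Neither convexity nor nondegeneracy is assumed, and the rule is not told the pieces. It requires exact arithmetic, a Lipschitz bound for the gradient, and roots of polynomials of degree at most the dimension $n$. An unconstrained convex quadratic with a minimizer takes at most $2n-1$ iterations. In general the number of iterations depends on the starting point, and we give no bound for it.

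*Mathematics subject classification:* 65K05, 90C20, 90C30.
*Key words:* Steepest descent, Stepsize, Finite termination, Piecewise quadratic function, Degeneracy.

## 1. Introduction

The steepest descent method of Cauchy (1847) minimizes a smooth function $f$ on $\mathbb R^n$ by the iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k). \tag{1.1}$$

Its only freedom is the stepsize $\alpha_k>0$. Barzilai and Borwein (1988) showed that this freedom can produce superlinear convergence for quadratics of two variables, at the cost of monotonicity. Yuan (2006) found a monotone rule with a stronger property. If $n=2$ and $f$ is a strictly convex quadratic, then an exact line search, a step of his new length and another exact line search reach the minimizer. For quadratics with $n>2$ he proved monotonicity and linear convergence.

Later work has raised the dimension. Xie, Liu, Sun and Yuan (2026) obtain termination in five steps for $n=3$. For general $n$, the reciprocals of the eigenvalues of the Hessian give termination (Lai, 1981). The limited memory method of Fletcher (2012) recovers them from past gradients, and with full memory it terminates in $2n-1$ steps. Among simpler rules, cyclic steepest descent converges doubly exponentially from almost every point if its cycle is long enough (Gu, 2026), while the Barzilai–Borwein method can fail to be superlinear on open sets of problems when $n\ge4$ (Li, Jiang and Hong, 2026). All these results concern a single quadratic function.

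In this paper we consider

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+\psi(x). \tag{1.2}$$

Here $f$ is continuously differentiable and *piecewise quadratic*: $\mathbb R^n$ is a finite union of polyhedra, on each of which $f$ is a polynomial of degree at most two. The function $\psi$ is proper, convex and polyhedral, and may take the value $+\infty$. The iteration is

$$x_{k+1}=T_{\alpha_k}(x_k),\qquad T_\alpha(x)=\operatorname{prox}_{\alpha\psi}\bigl(x-\alpha\nabla f(x)\bigr), \tag{1.3}$$

where $\operatorname{prox}_{\alpha\psi}(z)$ minimizes $\alpha\psi(x)+\frac12\|x-z\|^2$. For $\psi=0$ this is (1.1), and for the indicator function of a polyhedron it is the gradient projection method. Problem (1.2) includes Huber regression, the squared hinge loss, the lasso and all quadratic programs.

Finite algorithms for such problems are known, but they use other search directions. Examples are Newton steps (Li and Swetits, 1993), minimization over faces (Calamai and Moré, 1987) and conjugate gradients (Dostál, 1997). Li (1996) proved termination of a conjugate gradient method for strictly convex piecewise quadratics when the solution is nondegenerate. Nondegeneracy is also the standard condition under which the active constraints are identified (Burke and Moré, 1988). It reduces the problem locally to one quadratic. Without it, several pieces or faces meet at the solution, and a long step computed for one of them may land in another.

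We show that stepsizes alone are enough. If $F$ is bounded below and a Lipschitz constant of $\nabla f$ is known, then in exact arithmetic our rule makes (1.3) monotone and finitely terminating at a stationary point. We know of no earlier result of this kind, even for strongly convex $f$ and $\psi=0$. The count $2n-1$ for a single quadratic is not new; we record it because it gives Yuan's three iterations when $n=2$.

The rule is derived in Section 2 and its termination is proved in Section 3. Section 4 works through a degenerate example, and Section 5 discusses the limitations.

## 2. A New Stepsize Rule

Let $L>0$ be a Lipschitz constant of $\nabla f$, and fix $0<h<1/L$. Put

$$T=T_h,\qquad G(x)=\frac{x-T(x)}{h}. \tag{2.1}$$

A point is stationary, that is $-\nabla f(x)\in\partial\psi(x)$, exactly when $G(x)=0$. If $\psi=0$, then $G=\nabla f$.

Suppose first that $\psi=0$ and that $f$ is a strictly convex quadratic with Hessian $H$. Along the points $z_{j+1}=T(z_j)$ we have

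$$G(z_j)=\sum_{i=1}^m u_i^{\,j}v_i,\qquad u_i=1-h\theta_i, \tag{2.2}$$

where $v_i\neq0$ are the components of $G(z_0)$ belonging to distinct eigenvalues $\theta_1<\dots<\theta_m$ of $H$. The $u_i$ are the roots of the polynomial given by the first linear dependence among the $G(z_j)$, as in minimal polynomial extrapolation (Cabay and Jackson, 1976). A step of length $1/\theta_m$ removes the last component. For $n=m=2$ this length is Yuan's stepsize. Following Fletcher (2012), we remove the components in decreasing order of the eigenvalues.

For problem (1.2), relation (2.2) is only a model, and we use it with two precautions. It must fit a run of short steps, and the required length of the run increases from cycle to cycle. Also, a long step is accepted only if it has exactly the effect that the model predicts.

**Algorithm 2.1.** *(The algorithm stops as soon as an iterate satisfies $G(x_k)=0$.)*

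*Step 0.* Given $x_1$ with $\psi(x_1)<\infty$, set $k=1$ and $N=n$.

*Step 1 (short steps).* Set $z_0=x_k$, and compute $z_{j+1}=T(z_j)$ and $G_j=G(z_j)$ for $j=0,\dots,N$. Set $x_{k+j}=z_j$ for $j=1,\dots,N-1$, and then $k:=k+N-1$.

*Step 2 (model).* Find the least $m$ for which $G_m=\sum_{j<m}\beta_jG_j$ with some scalars $\beta_j$. Test whether $u^m-\sum_{j<m}\beta_ju^j$ has roots $1>u_1>\dots>u_m>0$ and whether there are vectors $v_i$ with

$$G_j=\sum_{i=1}^mu_i^{\,j}v_i,\qquad j=0,\dots,N. \tag{2.3}$$

If not, go to Step 4. Otherwise set $\theta_i=(1-u_i)/h$ and $q_i=u_i^{N-1}v_i$.

*Step 3 (long steps).* For $i=m,m-1,\dots,1$, set $\alpha=1/\theta_i$ and $\hat x=T_\alpha(x_k)$, replace every $q_l$ by $(1-\alpha\theta_l)q_l$, and test the conditions

$$\hat x=x_k-\alpha G(x_k),\qquad G(\hat x)=\sum_{l=1}^m q_l, \tag{2.4}$$

$$f(\hat x)\le f(x_k)+g_k^T(\hat x-x_k)+\frac{\|\hat x-x_k\|^2}{2\alpha}. \tag{2.5}$$

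If they hold, set $x_{k+1}=\hat x$ and $k:=k+1$, and continue with the next $i$. Otherwise discard $\hat x$ and go to Step 4.

*Step 4.* Set $N:=N+1$ and go to Step 1.

One pass through Steps 1–4 is called a *cycle*. In Step 2 we have $1\le m\le n$, and the $v_i$ are linearly independent because $G_0,\dots,G_{m-1}$ are. Condition (2.5) is the usual line search test for (1.3); see Beck and Teboulle (2009).

In each cycle the gradient is evaluated at no more than two points besides the iterates, namely $z_N$ and one discarded point. When $\psi=0$, both lie on the steepest descent ray from the current iterate, and the first condition in (2.4) is automatic.

Every step, short or long, satisfies $\alpha_k\ge h$, inequality (2.5), and $x_{k+1}=T_{\alpha_k}(x_k)=x_k-\alpha_kG(x_k)$. The last relation gives $G(x_k)-g_k\in\partial\psi(x_{k+1})$. Adding the corresponding subgradient inequality to (2.5), we obtain

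$$F(x_{k+1})\le F(x_k)-\frac{\alpha_k}{2}\|G(x_k)\|^2. \tag{2.6}$$

Now let $\psi=0$ and let $f$ be a convex quadratic with a minimizer. Then $g_1$ is in the range of $H$, so (2.2) holds with $0<u_i<1$, and the first cycle passes Step 2. When the length $1/\theta_i$ is tried, the gradient has components only for $\theta_1,\dots,\theta_i$. Hence $g_k^THg_k\le\theta_i\|g_k\|^2$, which is (2.5), and (2.4) is clear. The gradient therefore vanishes after at most $n-1$ short steps and $m$ long steps.

These observations, with the inequality $\|g_k\|^2\ge2\mu(f(x_k)-\min f)$ for $\mu$-strongly convex $f$, prove the following result.

**Theorem 2.1.** *Every step of Algorithm 2.1 strictly decreases $F$, and (2.6) holds. Suppose in addition that $\psi=0$. If $f$ is $\mu$-strongly convex, each step multiplies $f-\min f$ by at most $1-\mu h$. If $f$ is a convex quadratic with a minimizer, the algorithm finds a minimizer in at most $2n-1$ iterations.*

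## 3. Finite Termination

The proof has three parts. We first show that an infinite run of the algorithm must converge, and we replace $T$ near the limit by a homogeneous map. We then show, by induction on the dimension, that the iterates enter a cone on which this map is linear. Finally, we show that a long step in this cone is accepted, which gives a contradiction.

We write $P_K$ for the orthogonal projection onto $K$. For a closed convex cone $K$ with polar $K^\circ$, the equality $P_Kz=y$ holds exactly when $y\in K$, $z-y\in K^\circ$ and $y^T(z-y)=0$.

We use the bound of Hoffman (1952): for a solvable finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the violation at that point. We also use the following consequence of Rolle's theorem.

(E) *A nontrivial linear combination of $p$ functions $t\mapsto u_i^t$, with distinct $u_i>0$, has at most $p-1$ real zeros.*

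The map $T$ is piecewise affine in a special way. The domain of $\psi$ is a finite union of polyhedra $D$, the projections of the nonvertical faces of its epigraph. On the relative interior of $D$, the subdifferential is a fixed polyhedron $\Sigma_D$, and $\Sigma_D\subset\partial\psi$ on all of $D$. Differences of elements of $\Sigma_D$ are orthogonal to the subspace $S$ parallel to $D$. The polyhedra $D+h\Sigma_D$ cover $\mathbb R^n$, and on each of them $\operatorname{prox}_{h\psi}$ equals $P_S$ plus a constant. Consequently $\mathbb R^n$ is covered by finitely many polyhedra, which we call *cells*, on each of which

$$T(x)=Bx+b,\qquad B=P_SA, \tag{3.1}$$

for a subspace $S$ and a symmetric matrix $A$.

If a cycle passes Step 2, put $u_0=1$, $c_i=v_i/\theta_i$ for $i\ge1$, and $c_0=z_0-\sum_{i\ge1}c_i$. Since $z_{j+1}=z_j-hG_j$, relation (2.3) gives

$$z_j=\sum_{i=0}^mu_i^{\,j}c_i,\qquad j=0,\dots,N+1. \tag{3.2}$$

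Such a model might fit by accident. The first lemma excludes this for long runs.

**Lemma 3.1.** *If $N$ is sufficiently large and the cycle passes Step 2, then some cell containing one of $z_0,\dots,z_N$ satisfies*

$$Bc_0+b=c_0,\qquad Bc_i=u_ic_i\quad(i=1,\dots,m).$$

*If $b=0$ for this cell, then $c_0,\dots,c_m$ are mutually orthogonal. Moreover, any run of the algorithm uses only finitely many different stepsizes.*

*Proof.* Once $N$ is at least $n$ times the number of cells, one cell contains $n+1$ of the points $z_0,\dots,z_N$. For the corresponding indices $j$, (3.1) and (3.2) give

$$(Bc_0+b-c_0)+\sum_{i=1}^mu_i^{\,j}(Bc_i-u_ic_i)=0.$$

As $m\le n$, all the coefficients vanish by (E). If $b=0$, every $c_i$ lies in $S$, because $u_i\ne0$. The nonzero $c_i$ are then eigenvectors of the symmetric matrix $P_SAP_S$ for distinct eigenvalues, so they are orthogonal. Finally, $c_i\neq0$ for $i\ge1$, so $u_i$ is an eigenvalue of one of finitely many matrices $B$. This proves the last assertion. ∎

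The next proof follows the error bound argument of Luo and Tseng (1993).

**Lemma 3.2.** *If $F$ is bounded below and the algorithm does not stop, then $x_k$ converges to a stationary point.*

*Proof.* Let $\bar F=\lim F(x_k)$ and $\Delta_k=F(x_k)-\bar F$. By (2.6), $G(x_k)\to0$.

On a cell containing no zero of $G$, the norm $\|G\|$ is bounded away from zero, since an affine image of a polyhedron is closed. On the other cells Hoffman's bound applies. Hence the stationary set $X^*$ is a nonempty finite union of polyhedra, and

$$\operatorname{dist}(x_k,X^*)\le C\|G(x_k)\|\quad\text{for large }k. \tag{3.3}$$

Here and below $C$ denotes a constant that may change from line to line.

For any $x$ and any $\bar x\in X^*$, the subgradient inequalities at $\bar x$ and at $T(x)$ give

$$-\nabla f(\bar x)^T(T(x)-\bar x)\le\psi(T(x))-\psi(\bar x)\le(G(x)-\nabla f(x))^T(T(x)-\bar x).$$

Together with the Lipschitz continuity of $\nabla f$, this yields

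$$|F(T(x))-F(\bar x)|\le C\bigl(\|G(x)\|^2+\|x-\bar x\|^2\bigr). \tag{3.4}$$

Taking $x\in X^*$ shows that $F$ is constant on each segment in $X^*$. So $F$ takes finitely many values on $X^*$.

For a short step with $k$ large, let $\bar x$ be a stationary point nearest to $x_k$. By (3.3), (3.4) and the finiteness just shown, $F(\bar x)=\bar F$. Using also (2.6), we get

$$\Delta_{k+1}\le C\|G(x_k)\|^2\le\frac{2C}{h}(\Delta_k-\Delta_{k+1}).$$

Thus late short steps reduce $\Delta_k$ by a fixed factor. Each cycle has at most $n$ long steps, so $\Delta_k$ decreases at least geometrically. By (2.6), $\|x_{k+1}-x_k\|^2\le2\alpha_k\Delta_k$, and the stepsizes are bounded by Lemma 3.1. Hence $x_k$ converges, and $G$ vanishes at the limit. ∎

We now describe the problem near a point. Call a function *conewise quadratic* if it is continuously differentiable and equals a quadratic form on each of finitely many polyhedral cones covering the space.

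Near any point $\bar x$, only the full-dimensional pieces of $f$ that contain $\bar x$ matter. They coincide there with their tangent cones, and their polynomials have the same value and gradient at $\bar x$. Therefore

$$f(\bar x+d)=f(\bar x)+\nabla f(\bar x)^Td+\varphi(d)\quad\text{for small }d, \tag{3.5}$$

with $\varphi$ conewise quadratic. We call $\varphi$ the *second-order part* of $f$ at $\bar x$. By homogeneity, it inherits convexity from $f$, and $\nabla\varphi$ inherits any Lipschitz constant of $\nabla f$.

The corresponding statement for $\psi$ is well known; for projections see Facchinei and Pang (2003, Section 4.1). We include the short proof.

**Lemma 3.3.** *Let $\psi$ be a polyhedral convex function, let $s\in\partial\psi(\bar x)$, and let $K$ be the polyhedral cone $\{d:\psi'(\bar x;d)=s^Td\}$. For each $\alpha>0$ and all sufficiently small $z$,*

$$\operatorname{prox}_{\alpha\psi}(\bar x+\alpha s+z)=\bar x+P_Kz.$$

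*Proof.* The function $\sigma(d)=\psi'(\bar x;d)-s^Td$ is polyhedral and nonnegative, and its zero set is $K$. By Hoffman's bound, $\sigma(d)\ge\rho\operatorname{dist}(d,K)$ for some $\rho>0$. Also $\psi(\bar x+d)\ge\psi(\bar x)+s^Td+\sigma(d)$ for all $d$, with equality for small $d$.

Put $y=P_Kz$ and $r=z-y$. For small $z$ and all $d$,

$$r^T(d-y)=r^Td\le\|r\|\operatorname{dist}(d,K)\le\alpha\sigma(d).$$

Since $\psi(\bar x+y)=\psi(\bar x)+s^Ty$, it follows that $s+r/\alpha\in\partial\psi(\bar x+y)$. This is the assertion. ∎

Suppose that the origin is stationary. Apply (3.5) and Lemma 3.3 with $\bar x=0$ and $s=-\nabla f(0)$. For each fixed $\alpha>0$ we get

$$T_\alpha(x)=P_K\bigl(x-\alpha\nabla\varphi(x)\bigr)\quad\text{for small }x. \tag{3.6}$$

The function $\Psi(x)=\frac12\|x\|^2-h\varphi(x)$ is convex, because $hL<1$. So near the origin $T$ coincides with a map of the form

$$U=P_K\circ\nabla\Psi, \tag{3.7}$$

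where $K$ is a polyhedral cone in a Euclidean space and $\Psi$ is convex and conewise quadratic. We call any such $U$ a *conic map*. It is continuous and positively homogeneous. For $x\ne0$ put $\gamma(x)=\|U(x)\|/\|x\|$.

The next lemma is a version of the familiar monotonicity of nonlinear power methods; compare Boyd (1974).

**Lemma 3.4.** *If $x\in K$ and $y=U(x)\ne0$, then*

$$\gamma(x)\le\frac{x^Ty}{\|x\|\,\|y\|}\,\gamma(y).$$

*Proof.* We have $\nabla\Psi(x)^Ty=\|y\|^2$ and $\nabla\Psi(x)^Tx=2\Psi(x)$. Convexity at the point $\tau x$ gives $\Psi(y)\ge\tau\|y\|^2-\tau^2\Psi(x)$ for all $\tau>0$. Hence $\Psi(x)>0$ and $\|y\|^4\le4\Psi(x)\Psi(y)$.

For any $z\in K$ we have $2\Psi(z)=\nabla\Psi(z)^Tz\le U(z)^Tz$, because $\nabla\Psi(z)-U(z)\in K^\circ$. Applying this to $x$ and $y$ gives $\|y\|^4\le(x^Ty)\,\|U(y)\|\,\|y\|$. Divide by $\|x\|\,\|y\|^3$. ∎

Near an eigenvector, a conic map splits off another conic map of lower dimension.

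**Lemma 3.5.** *Let $e\in K$ be a unit vector with $U(e)=\omega e$, $\omega>0$. Put $w=\nabla\Psi(e)-\omega e$, which is orthogonal to $e$, and*

$$K'=(K+\mathbb Re)\cap w^\perp\cap e^\perp .$$

*There are a conic map $U'$ on $e^\perp$, with cone $K'$, and a number $\delta>0$, such that*

$$U(te+y)=(\omega t+w^Ty)\,e+U'(y) \tag{3.8}$$

*whenever $t>0$, $y\in e^\perp$ and $\|y\|\le\delta t$. If also $y\in K'$, then $te+y\in K$.*

*Proof.* By homogeneity we may take $t=1$. Let $\Psi'$ be the second-order part at $0$ of the function $y\mapsto\Psi(e+y)$ on $e^\perp$. It is convex, and for small $y$,

$$\Psi(e+y)=\tfrac12\omega+w^Ty+\Psi'(y).$$

So the component of $\nabla\Psi(e+y)$ in $e^\perp$ is $w+\nabla\Psi'(y)$. Euler's identity $\nabla\Psi(e+y)^T(e+y)=2\Psi(e+y)$ then determines the component along $e$, and we find

$$\nabla\Psi(e+y)=\omega e+w+\bigl[(w^Ty)e+\nabla\Psi'(y)\bigr].$$

The tangent cone of $K$ at $\omega e$ is $K+\mathbb Re$, and $w$ is normal to $K$ at that point. Apply Lemma 3.3 to the indicator function of $K$, with $\bar x=\omega e$, $s=w$ and $\alpha=1$. The cone in that lemma is $(K+\mathbb Re)\cap w^\perp=\mathbb Re+K'$. This gives (3.8) with $U'=P_{K'}\circ\nabla\Psi'$. The last assertion holds because a polyhedron coincides near $e$ with its tangent cone translated to $e$. ∎

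We isolate the properties of the iterates that survive this reduction. Let $U$ be a conic map on a space of dimension at most $n$. Consider an infinite sequence of nonzero points of $K$ with

$$x_{k+1}=\frac{U(x_k)-\nu_kx_k}{1-\nu_k},\qquad0\le\nu_k<1. \tag{3.9}$$

We call it *regular* if its steps can be divided into consecutive finite cycles of the following kind. A cycle begins with $M\ge n+1$ steps having $\nu_k=0$, through points $z_0,\dots,z_M$. If it has further steps, then there are at most $n+1$ distinct numbers $u_i>0$ and mutually orthogonal vectors $c_i$, possibly zero, such that:

- (a) $z_j=\sum_iu_i^{\,j}c_i$ for $j=0,\dots,M$;
- (b) $z_M$ and each later point of the cycle, including its end point, has the form $x=\sum_ia_ic_i$ with $U(x)=\sum_ia_iu_ic_i$;
- (c) in a further step from $x_k=\sum_ia_ic_i$, we have $\nu_k\le u_i$ whenever $a_ic_i\ne0$.

The following lemma is the main step. The successive passage to tangent cones in its proof resembles the lexicographic differentiation of Nesterov (2005).

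**Lemma 3.6.** *For every regular sequence there are orthonormal vectors $e_1,\dots,e_p$, numbers $\omega_1>\dots>\omega_p>0$ and $\delta>0$ with the following properties. The cone*

$$\Gamma=\Bigl\{\sum_{i=1}^pt_ie_i:\ t_1\ge0,\ \ 0\le t_{i+1}\le\delta t_i\ \ (1\le i<p)\Bigr\}$$

*is contained in $K$, and $U(\sum t_ie_i)=\sum\omega_it_ie_i$ on $\Gamma$. For all large $k$,*

$$x_k=\sum_{i=1}^pt_{i,k}e_i\quad\text{with every }t_{i,k}>0, \tag{3.10}$$

*and $t_{i+1,k}/t_{i,k}\to0$ for $i<p$.*

*Proof.* We use induction on the dimension of the space. In dimension zero there is no regular sequence. Write $\gamma_k=\gamma(x_k)$. We first show that every step satisfies

$$\gamma_k\le\gamma_{k+1},\qquad\frac{\|x_{k+1}\|}{\|x_k\|}\le\frac{\gamma_{k+1}-\nu_k}{1-\nu_k}. \tag{3.11}$$

If $\nu_k=0$, both inequalities follow from Lemma 3.4.

Otherwise write $x_k=\sum a_ic_i$, omitting zero terms. The step multiplies the $i$th term by $\xi_i=(u_i-\nu_k)/(1-\nu_k)$, which is nonnegative by (c). By (b), $\gamma_k^2$ is the mean of the $u_i^2$ with weights $\|a_ic_i\|^2$. To obtain $\gamma_{k+1}^2$, these weights are multiplied by $\xi_i^2$, which increases with $u_i$. So the mean does not decrease.

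Next put $m_l=\sum\xi_i^{\,l}\|a_ic_i\|^2$, with $m_0=\|x_k\|^2$. Hölder's inequality gives $m_2^3\le m_0m_3^2$. Therefore, using (b) at $x_{k+1}$,

$$\frac{\|x_{k+1}\|}{\|x_k\|}=\sqrt{\frac{m_2}{m_0}}\le\frac{m_3}{m_2}=\frac{1}{1-\nu_k}\left(\frac{x_{k+1}^TU(x_{k+1})}{\|x_{k+1}\|^2}-\nu_k\right).$$

The Cauchy–Schwarz inequality completes the proof of (3.11).

The function $\gamma$ is bounded, so $\gamma_k$ increases to a limit $\omega>0$. By (3.11),

$$0<\frac{\|x_{k+1}\|}{\|x_k\|}\le\frac{\omega-\nu_k}{1-\nu_k}\quad\text{for all }k. \tag{3.12}$$

Let $e\in K$ be an accumulation point of the vectors $x_k/\|x_k\|$, where $k$ runs over the starting indices of the cycles. At these indices $\nu_k=0$, so Lemma 3.4 forces the angle between $x_k$ and $U(x_k)$ to tend to zero. Hence $U(e)=\omega e$.

Take $w$, $K'$, $U'$ and $\delta$ from Lemma 3.5, and put

$$W=\{te+y:\ t>0,\ y\in K',\ \|y\|\le\delta t\}.$$

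Along the chosen subsequence, the direction of $x_{k+1}=U(x_k)$ also tends to $e$, and $x_{k+1}\in\mathbb Re+K'$ by (3.8). So some iterate lies in $W$.

We claim that the sequence never leaves $W$. Suppose that $x_k=t_ke+y_k\in W$. Then $w^Ty_k=0$, and (3.8) and (3.9) give $x_{k+1}=t_{k+1}e+y_{k+1}$ with

$$t_{k+1}=\frac{\omega-\nu_k}{1-\nu_k}\,t_k,\qquad y_{k+1}=\frac{U'(y_k)-\nu_ky_k}{1-\nu_k}. \tag{3.13}$$

The point $x_{k+1}$ is in $K$ and is orthogonal to $w$, so $y_{k+1}\in K'$. By (3.12), $t_{k+1}>0$ and $\|x_{k+1}\|/t_{k+1}\le\|x_k\|/t_k$. Equivalently, $\|y_{k+1}\|/t_{k+1}\le\|y_k\|/t_k$, which proves the claim. As $e$ is an accumulation point of the directions, the nonincreasing ratio $\|y_k\|/t_k$ tends to zero.

If $y_k=0$ for some $x_k\in W$, then $y_k$ stays zero by (3.13). The lemma then holds with $p=1$, $e_1=e$ and $\omega_1=\omega$.

Otherwise we show that $(y_k)$, from some cycle onwards, is regular for $U'$. Consider a cycle that lies in $W$ and has further steps. By (a) and (3.13),

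$$\sum_iu_i^{\,j}\,e^Tc_i=\omega^j\,e^Tz_0,\qquad j=0,\dots,M.$$

At most $n+2$ different bases occur, and $M+1\ge n+2$. So (E) gives $e^Tc_i=0$ whenever $u_i\ne\omega$. Thus at most one $c_i$ is changed by projection onto $e^\perp$, and the projected vectors are still mutually orthogonal. Projecting (a) and (b), and using (3.8), gives (a) and (b) for $(y_k)$ and $U'$. Property (c) is inherited directly.

The induction hypothesis now provides $e_2,\dots,e_p\in e^\perp$ and $\omega_2>\dots>\omega_p>0$ for $(y_k)$. Set $e_1=e$, $\omega_1=\omega$ and $t_{1,k}=t_k$. The positive ratio $t_{2,k}/t_{1,k}$ tends to zero, and each late step multiplies it by $(\omega_2-\nu_k)/(\omega_1-\nu_k)$, where the denominator is positive. Hence $\omega_2<\omega_1$. The assertions about $\Gamma$ follow from Lemma 3.5 and the induction hypothesis after decreasing $\delta$. ∎

We can now prove the main result.

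**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and piecewise quadratic with finitely many polyhedral pieces, and let $\psi$ be a proper polyhedral convex function. Assume that $F=f+\psi$ is bounded below and that $0<h<1/L$, where $L$ is a Lipschitz constant of $\nabla f$. Then, from every $x_1$ with $\psi(x_1)<\infty$, Algorithm 2.1 in exact arithmetic stops at a stationary point after finitely many iterations. Every step strictly decreases $F$. If $f$ is convex, the final point is a global minimizer.*

*Proof.* Monotonicity is part of Theorem 2.1, and stationary points of a convex function are minimizers. Suppose that the algorithm does not stop. By Lemma 3.2 the iterates converge to a stationary point, which we take as the origin. No iterate equals zero. Let $U$ be the conic map (3.7) that agrees with $T$ near the origin.

We check that the late iterates form a regular sequence. Only finitely many stepsizes occur, so (3.6) shows that these iterates lie in $K$. The relation $x_{k+1}=x_k-\alpha_kG(x_k)$ is (3.9) with $\nu_k=1-h/\alpha_k$. Thus $\nu_k=0$ for a short step, and $\nu_k=u_i$ for the step of length $1/\theta_i$. Also $M=N-1\ge n+1$ in late cycles.

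In a late cycle all the points $z_0,\dots,z_N$ are close to the origin. Since the cells are closed and finite in number, the cell of Lemma 3.1 contains the origin. As $T(0)=0$, this cell has $b=0$, so $c_0,\dots,c_m$ are orthogonal.

Property (a) is (3.2). At $z_{N-1}$ we have

$$x=c_0+\sum_{l\ge1}a_lc_l,\qquad G(x)=\sum_{l\ge1}q_l,\qquad q_l=a_l\theta_lc_l,$$

with $a_l=u_l^{N-1}$. The conditions (2.4) preserve these relations, with $a_l$ replaced by $(1-\alpha\theta_l)a_l$. Since $T(x)=x-hG(x)$, this gives (b). When $1/\theta_i$ is used, the terms with $l>i$ have already been removed, which gives (c).

Lemma 3.6 therefore applies. At each late step $t_{1,k}$ is multiplied by $(\omega_1-\nu_k)/(1-\nu_k)$, and $x_k\to0$. Hence $\omega_1<1$. Put $\lambda_i=(1-\omega_i)/h$, so that $0<\lambda_1<\dots<\lambda_p$.

A late cycle starts at a point $z_0=\sum t_ie_i$ in the relative interior of $\Gamma$, and $U$ maps this relative interior into itself. So

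$$G_j=\sum_{i=1}^p\omega_i^{\,j}\lambda_it_ie_i,\qquad j=0,\dots,N.$$

Step 2 succeeds with $m=p$ and $\theta_i=\lambda_i$. Step 3 then tries $\alpha=1/\lambda_p$ at $x=z_{N-1}$. We show that this step is accepted.

Write $x=\sum\tau_ie_i$ and

$$\tilde x=x-\alpha G(x)=\sum_{i=1}^p(1-\lambda_i/\lambda_p)\,\tau_ie_i .$$

The factors $1-\lambda_i/\lambda_p$ are nonnegative and decrease with $i$, so $\tilde x\in\Gamma$. Consider

$$r=\nabla\Psi(x)-U(x)=h\bigl(G(x)-\nabla\varphi(x)\bigr).$$

This vector belongs to $K^\circ$ and is orthogonal to $U(x)$, a relative interior point of $\Gamma\subset K$. Hence $r$ is orthogonal to all of $\Gamma$. Since $x-\alpha\nabla\varphi(x)=\tilde x+(\alpha/h)r$, formula (3.6) gives $T_\alpha(x)=\tilde x$. This is the first condition in (2.4). The second holds because $U$ is linear on $\Gamma$.

The same orthogonality argument applies at every small relative interior point $y=\sum t_ie_i$ of $\Gamma$. It shows that $\nabla\varphi(y)$ and $G(y)$ have the same projection onto the span of $\Gamma$. Thus $2\varphi(y)=G(y)^Ty=\sum\lambda_it_i^2$, and this formula extends to all of $\Gamma$ by homogeneity and continuity. With $d=\tilde x-x=\sum d_ie_i$, we obtain from (3.5)

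$$f(\tilde x)-f(x)-\nabla f(x)^Td=\frac12\sum_{i=1}^p\lambda_id_i^2\le\frac{\|d\|^2}{2\alpha}.$$

So (2.5) holds, and $\tilde x$ is the next iterate. Its component along $e_p$ is zero, which contradicts (3.10). ∎

Lemmas 3.2 and 3.6 also apply when no long steps are taken, with the short steps grouped arbitrarily into cycles of length $n+1$. This gives a result on the classical method, again without nondegeneracy.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the constant stepsize iteration $x_{k+1}=T_h(x_k)$ either reaches a stationary point or satisfies*

$$x_k=x^*+\sum_{i=1}^p\omega_i^{\,k}c_i\quad\text{for all large }k,$$

*where $x^*$ is stationary, the $c_i$ are orthogonal, and $1>\omega_1>\dots>\omega_p>0$. In either case the set of pieces containing $x_k$ and the set of constraints active at $x_k$ are eventually constant.*

The last statement holds because, by (E), every affine function is eventually always positive, always negative or always zero along such a sequence. The limiting active set may be smaller than the one at $x^*$.

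## 4. A Numerical Example

The following example, worked in exact arithmetic, shows both precautions of the algorithm in use. Consider

$$\min\ f(y,z)=y^2+yz+z^2\quad\text{subject to}\quad y\ge0,\ z\ge0. \tag{4.1}$$

At the solution $(0,0)$ both constraints are active and both multipliers vanish. The Hessian has eigenvalues $1$ and $3$, and we take $h=1/4$.

**Table 1.** Iterates of Algorithm 2.1 for problem (4.1)

| $k$ | $x_k$ | $f(x_k)$ | $\alpha_k$ | cycle of the step |
|---|---|---|---|---|
| 1 | $(1792,1664)$ | $8962048$ | $1/4$ | 1 |
| 2 | $(480,384)$ | $562176$ | $1/4$ | 2 |
| 3 | $(144,72)$ | $36288$ | $1/4$ | 2 |
| 4 | $(54,0)$ | $2916$ | $1/4$ | 3 |
| 5 | $(27,0)$ | $729$ | $1/4$ | 3 |
| 6 | $(27/2,0)$ | $729/4$ | $1/4$ | 3 |
| 7 | $(27/4,0)$ | $729/16$ | $1/2$ | 3 |
| 8 | $(0,0)$ | $0$ | | |

The first cycle finds $\theta_1=1$ and $\theta_2=3$. The trial step of length $1/3$ is discarded, since $x_2-G(x_2)/3=(32,-32)$ is infeasible. In the second cycle the iterates reach the boundary. The polynomial of Step 2 is $u^2-\frac{13}{6}u+\frac12$, which has a root larger than one, so no long step is tried. The third cycle finds $\theta_1=2$, the curvature along the boundary ray, and its long step reaches the solution.

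The same problem shows that the number of iterations depends on the starting point. At a point $(a+b,a-b)$ with $a\ge9b>0$ that has been reached by unprojected short steps, the only long step that can be tried has length $1/3$, and it is discarded. Each short step divides $a/b$ by three. So a start at such a point needs at least $\log_3(a/b)-2$ iterations.

## 5. Discussion

We have shown that the two properties Yuan obtained for quadratics of two variables, monotonicity and finite termination, can be kept for all smooth piecewise quadratic problems that are bounded below, including constrained and degenerate ones. For nonconvex problems the final point is only guaranteed to be stationary.

The rule needs more than Yuan's formula does. It uses a Lipschitz bound, stores on the order of $n$ vectors, and solves polynomial equations of degree up to $n$. Square roots alone cannot suffice when $n\geq 3$. The positive definite tridiagonal matrix with diagonal $(2,2,1)$ and off-diagonal entries $-1$ has the irreducible characteristic polynomial $\lambda^3-5\lambda^2+6\lambda-1$. For a quadratic with this Hessian, termination of (1.1) from a nonoptimal point requires a stepsize equal to the reciprocal of a root. Such a number cannot be formed from rational data by arithmetic operations and square roots.

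The tests (2.3) and (2.4) are exact equalities, and Step 2 is likely to be ill-conditioned for large $n$. We therefore make no claim about performance in floating point arithmetic. It would be useful to find a version with tolerances. Another question is whether a rule that accepts more long steps can terminate in a number of iterations that is independent of the starting point.
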